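# Graph Matching: Stuck Halfway

Claude

*Autonomous unpublished manuscript*

**Abstract.** On sufficiently correlated random graphs, the indefinite relaxation of graph matching has the correct global optimum, but practical algorithms search only for a local one. We ask how many local optima there are, where they lie, and how good they are. For Bernoulli(1/2) graphs with any fixed correlation below one, we prove that with high probability there are $(n!)^{1+o(1)}$ strict local optima, of which only $(n!)^{1/2+o(1)}$ are permutations. Almost all of them are nearly half-integral. For independent graphs, every local optimum asymptotically attains at least $1/2$ of the optimal advantage over chance, and at least $1/\sqrt2$ if it is a permutation. Both constants are sharp.

## 1 Introduction

Given two graphs with $n\times n$ adjacency matrices $A$ and $B$, graph matching seeks a permutation matrix $P\in\varPi$ minimizing $\|A-PBP^T\|_F$. The problem is NP-hard, and a common response is to enlarge $\varPi$ to the set $\mathcal D$ of doubly stochastic matrices. The *convex relaxation* minimizes $\|AD-DB\|_F^2$ over $\mathcal D$. The *indefinite relaxation* minimizes $-\langle AD,DB\rangle$.

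Lyzinski, Fishkind, Fiori, Vogelstein, Priebe and Sapiro [1] proved that, for sufficiently but not perfectly correlated random graphs, the latent permutation solves the indefinite relaxation and does not solve the convex one. Much has since been learned about the optimum over $\varPi$ [3] and about convex relaxations [4, 5]. The indefinite relaxation, however, is solved in practice by local methods such as FAQ [2]. The authors of [1] attribute the sensitivity of FAQ to its starting point to an abundance of local optima.

This raises a basic question: what are these local optima? One might expect that there are fewer of them than permutations, that they are mostly permutations, and that some are no better than chance. Theorem 1 shows that, on the exponential scale, there are as many of them as permutations. It also shows that almost none are permutations, and that all of them beat chance by a margin that we determine.

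### 1.1 Correlated random Bernoulli graphs

We use the $\rho$-correlated Bernoulli$(\Lambda)$ model of [1] with $\Lambda_{ij}=1/2$ for $i\ne j$. Thus the pairs $(A_{ij},B_{ij})$, $i<j$, are independent, and each consists of two fair bits with correlation $\rho$. In the main simulations of [1], the entries of $\Lambda$ are independent and uniform on $[\alpha,1-\alpha]$. Averaging over $\Lambda$ gives exactly our model, with correlation $\rho+(1-\rho)(1-2\alpha)^2/3$. Relabeling a graph maps $\mathcal D$ onto itself, so we take the latent permutation to be $I$.

Put $\hat A=2A-\mathbf 1\mathbf 1^T$ and $\hat B=2B-\mathbf 1\mathbf 1^T$, and define
$$G(D)=\hat AD\hat B,\qquad f(D)=\langle G(D),D\rangle,\qquad \lambda=n^{3/2}\sqrt{\log n}.$$
On $\mathcal D$, the function $f$ differs from $4\langle AD,DB\rangle$ by a constant. A *local optimum* of the indefinite relaxation is therefore a local maximum of $f$ on $\mathcal D$. For a permutation, $f(P)=n^2-2\|A-PBP^T\|_F^2$ is the number of agreements minus the number of disagreements, so $f$ measures the advantage over chance.

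### 1.2 The main result

**Theorem 1.** *Fix $\rho\in[0,1)$. With probability tending to one (whp), the following hold.*

*a) Every local optimum has $\|D\|_F^2\ge(\frac12-o(1))n$. Every strict local optimum lies in a face of $\mathcal D$ of dimension $O(n^{0.99}\log n)$.*

*b) Every local optimum has $f(D)\ge(1-o(1))\lambda$, and every local optimum in $\varPi$ has $f(D)\ge(\sqrt2-o(1))\lambda$. If $\rho=0$, then $\max_\varPi f$ and $\max_{\mathcal D}f$ are both $(2+o(1))\lambda$. If $\rho>0$, then $f(I)=(\rho+o(1))n^2$, and every other local optimum has $f(D)\le8\lambda$.*

*c) There are $(n!)^{1+o(1)}$ strict local optima, and $(n!)^{1/2+o(1)}$ local optima in $\varPi$. All but a vanishing fraction of the strict local optima satisfy*
$$\sum_{(i,a):\,D_{ia}>0}\left(D_{ia}-\tfrac12\right)^2=o(n).$$

*d) Both lower bounds in part b are attained. There are $(n!)^{1-o(1)}$ strict local optima on edges of $\mathcal D$ with $f(D)=(1+o(1))\lambda$, and $(n!)^{1/2-o(1)}$ strict local optima in $\varPi$ with $f(D)=(\sqrt2+o(1))\lambda$.*

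These counts hold for typical pairs of graphs, and their exponents do not depend on $\rho$. Correlation creates one very good optimum and leaves factorially many others far below it. This gap is consistent with the abrupt jump in the objective value of FAQ observed in [1].

### 1.3 Local versus global optima

We know of no earlier count of these local optima, and of no bound on the value of the worst one. Three results are close to ours.

- Fang, Sussman and Lyzinski [6] show that FAQ recovers the latent permutation from any start that overlaps it sufficiently. The last assertion of part b is a simple variant of this phenomenon.
- Maron and Lipman [7] identify classes of matching energies whose local optima are permutations, always or with high probability. Part c shows that random graphs behave in the opposite way.
- Du, Gong and Huang [8] determine the optimum over $\varPi$ for independent graphs of vanishing density. Our lower bound on $\max_\varPi f$ follows their argument, which uses a device of Frieze [9].

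Second-order conditions were used by Kingman [10] and Pittel [11] to bound the supports of local maxima of random quadratic forms on the simplex. Counts of local optima are known for spherical spin glasses [12, 13], where the Kac–Rice formula is available. Our disorder is discrete. We instead show that a model with a planted local optimum is indistinguishable from the original model, by a second moment argument in the spirit of [14].

Throughout, $L=\log n$, and "polylog" means $L^{O(1)}$. A *line* is a row or a column. An *entry* $e=(i,a)$ is also viewed as an edge of the complete bipartite graph on rows and columns, and $e^T=(a,i)$. Sets of entries are identified with their indicator matrices.

## 2 Proof of Theorem 1, part a

Every cycle in the support of $D$ gives a direction in which $D$ can move both ways. We show that $f$ cannot be concave on the span of many short cycles, and then we use the fact that a graph with few short cycles is sparse.

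For a cycle in the support of $D$, let $Y$ have alternating entries $\pm1$ along the cycle and zeros elsewhere. These matrices span the tangent space of the smallest face containing $D$. Its dimension is the *cycle rank* of the support: edges minus vertices plus components. Since
$$f(D+xY)+f(D-xY)-2f(D)=2x^2f(Y),$$
the form $f$ is negative semidefinite on this space at a local optimum, and negative definite at a strict one.

Let $\ell=\lfloor n^{0.01}\rfloor$ and $k=\ell^5$. A cycle is *short* if its length is at most $\ell$. Call $k$ short cycles *separated* if the following holds, possibly after exchanging rows and columns: cycle $s$ has a row $i_s$ lying on none of the other cycles, and its two neighbors on the cycle can be labeled $a_s,a_s'$ so that $a_s\notin\{a_t,a_t'\}$ for all $t\neq s$.

**Lemma 2.** *Whp, $f$ takes a positive value on the span of every separated family.*

**Proof of Lemma 2:** Fix a separated family with matrices $Y_1,\dots,Y_k$, and put $M_{st}=\langle G(Y_s),Y_t\rangle$. This is a symmetric integer matrix with $|M_{ss}|\le\ell^2$. For $s<t$, the variable $\hat A_{i_si_t}$ occurs only in $M_{st}=M_{ts}$, with coefficient
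$$\pm\big(\hat B_{a_sa_t}-\hat B_{a_sa_t'}-\hat B_{a_s'a_t}+\hat B_{a_s'a_t'}\big).$$
Condition on all entries of $\hat B$ other than the $\hat B_{a_sa_t}$. These coefficients are then independent, and each is nonzero with probability at least $1/2$. Given $B$, the entries of $A$ are independent and take any given value with probability at most $(1+\rho)/2$. Hence $M$ equals any given matrix with probability at most $((3+\rho)/4)^{\binom k2}$.

If $M\preceq0$, then $-M$ is the Gram matrix of $k$ vectors of norm at most $\ell$. By the Johnson–Lindenstrauss lemma [15], there are vectors in dimension $O(\ell^4L)$ with the same inner products up to $1/4$. After their coordinates are rounded to multiples of $1/n$, they still determine the integer matrix $M$. So there are only $\exp(O(k\ell^4L^2))$ possible matrices $M\preceq0$. There are $\exp(O(k\ell L))$ families, and $k^2=k\ell^5$, so a union bound finishes the proof. ∎

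**Proof of Theorem 1, part a:** A graph with average degree $d\ge2$ and no short cycle has at least $(d-1)^{\lfloor\ell/2\rfloor-1}$ vertices [16]. Consider a graph on at most $2n$ vertices with no short cycle. It has at most $2n/\ell$ components that are not trees, and applying the bound to their union shows that its cycle rank is $O(nL/\ell)$.

Let $D$ be a local optimum with support $S$. Vertex-disjoint short cycles are separated, so $S$ has fewer than $k$ of them. Deleting at most $k\ell$ lines therefore destroys all short cycles. At most $(2+o(1))n$ entries remain, with total mass at least $n-k\ell$. Cauchy–Schwarz gives $\|D\|_F^2\ge(\frac12-o(1))n$.

Now let $D$ be strict. A 4-cycle on rows $i,j$ and columns $a,b$ has $f(Y)=16A_{ij}B_{ab}\ge0$, so $S$ has no 4-cycle. Suppose that $S$ contains $\lceil\sqrt n\rceil$ edge-disjoint short cycles. Call a line *heavy* if it lies on more than $n^{0.2}$ of them. There are $O(n^{0.31})$ heavy lines, and in the absence of 4-cycles they span $O(n^{0.465})$ edges. So, up to exchanging rows and columns, a third of the cycles have a row $i_s$ that is not heavy.

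By Turán's theorem, we can select $\Omega(n^{0.3})$ of these cycles so that each $i_s$ lies on no other selected cycle. The pairs $\{a_s,a_s'\}$ are distinct, again because there is no 4-cycle. They therefore contain a matching or a star with $\Omega(n^{0.15})\ge k$ edges. Either one gives a separated family, contradicting Lemma 2.

Thus deleting $O(\sqrt n\,\ell)$ edges destroys all short cycles, and $S$ has cycle rank $O(n^{0.99}L)$. ∎

## 3 Proof of Theorem 1, part b

The entries of $G(D)$ fluctuate on the scale $\|D\|_F$. We show that every large block of $G(D)$ contains an entry of size about $\|D\|_F\sqrt{2L}$, simultaneously for all relevant $D$. The first-order conditions then force $G(D)$ to be this large on most of the support of $D$.

We begin with three standard facts.

**Lemma 3.** *Let $\xi$ be a vector of independent fair signs.*

*(i) (Talagrand [17].) If $\Phi$ is convex and $K$-Lipschitz, then $\mathbb P(|\Phi(\xi)-\mathbb E\Phi|\ge t)\le Ce^{-ct^2/K^2}$. If $\Phi\geq0$, then $\mathbb E\Phi$ may be replaced by $(\mathbb E\Phi^2)^{1/2}$.*

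*(ii) (Kolmogorov; see [18, Lemma 8.1].) If $t/\|w\|_2\to\infty$ and $t\|w\|_\infty/\|w\|_2^2\to0$, then $\mathbb P(\langle w,\xi\rangle>t)\ge\exp(-(1+o(1))t^2/(2\|w\|_2^2))$.*

*(iii) (Füredi–Komlós [19].) Whp, the operator norms of $\hat A$ and $\hat B$ are at most $3\sqrt n$.*

Call an unordered pair $p=\{i,j\}$ of distinct vertices a *site*. The pairs $(\hat A_p,\hat B_p)$ are independent over sites.

**Lemma 4.** *Fix $\varepsilon\in(0,1)$. Whp, for every $D\in\mathcal D$ with $\|D\|_F^2\ge n/3$ and all sets $\mathcal R,\mathcal C$ of size at least $\varepsilon n$,*
$$\max_{e\in\mathcal R\times\mathcal C}G(D)_e\ge(1-\varepsilon)\|D\|_F\sqrt{2L}.$$

**Proof of Lemma 4:** Round the entries of $D$, independently and without bias, to adjacent multiples of $1/\lceil L^2\rceil$. The error at $e$ has variance at most $D_e/L^2$. By the inequalities of Bernstein and Markov, some outcome $D'$ has line sums at most $2$ and satisfies
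$$\|D'-D\|_F^2\le n/L,\qquad \max_e|G(D')_e-G(D)_e|\le\sqrt n.$$
There are $\exp(O(nL^3))$ possible matrices $D'$, and each has operator norm at most $2$.

We may shrink $\mathcal R$ and $\mathcal C$ to disjoint sets of size $r=\lfloor\eta n\rfloor$, where $\eta$ is small in terms of $\varepsilon$. Fix $D',\mathcal R,\mathcal C$, and put $x=(1-\varepsilon/2)\|D'\|_F\sqrt{2L}$. It suffices to bound by $\exp(-n^{1+\varepsilon/3})$ the probability that the norm bounds of Lemma 3(iii) hold and $G(D')\le x$ on $\mathcal R\times\mathcal C$.

Let $U=\mathcal R\cup\mathcal C$ and $w=D'\hat B$, so that $|w_{ja}|\le2$. Given $\hat B[U,\mathcal C]$, the columns $w_a$, $a\in\mathcal C$, are independent, and $\mathbb E\|w_a\|^2\ge\|D'\|_F^2-8r$. By Lemma 3(i), each has $\|w_a\|^2\ge\|D'\|_F^2-9r$ with probability $1-e^{-\Omega(n)}$. Hence, except with probability $e^{-\Omega(n^2)}$, three quarters of the $a\in\mathcal C$ satisfy
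$$\sum_{j\notin U}w_{ja}^2\ge\|D'\|_F^2-17r.$$

Now condition on all sites except those between $\mathcal R$ and $U^c$. This fixes $\hat A[\mathcal R,U]$ and $\hat B[\,\cdot\,,\mathcal C]$, whose norms we may assume are at most $3\sqrt n$, and it leaves $\hat A[\mathcal R,U^c]$ uniform. Since $\|\hat A[\mathcal R,U]\,w[U,\mathcal C]\|_F^2\le72nr^2$, three quarters of the pairs $(i,a)$ have $|\sum_{j\in U}\hat A_{ij}w_{ja}|\le17\sqrt n$. By Lemma 3(ii), at least half of the pairs therefore satisfy
$$\mathbb P\big(G(D')_{ia}\ge x+\sqrt n\big)\ge n^{-1+\varepsilon/2}.$$

The function $\Phi=\big(\sum_{e\in\mathcal R\times\mathcal C}(G(D')_e-x)_+^2\big)^{1/2}$ is convex and $6\sqrt n$-Lipschitz in $\hat A[\mathcal R,U^c]$, and $\mathbb E\Phi^2\ge r^2n^{\varepsilon/2}/2$. Lemma 3(i) gives $\mathbb P(\Phi=0)\le\exp(-\Omega(n^{1+\varepsilon/2}))$. ∎

The next lemma is the classical high-temperature expansion of the Ising model, in the form that we will use repeatedly. For entries $e=(i,a)$ and $e'=(j,b)$, put
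$$Z_{ee'}=\hat A_{ij}\hat B_{ab},\qquad\text{so that}\qquad G(D)_e=\sum_{e'}D_{e'}Z_{ee'}.$$
If $i\ne j$ and $a\ne b$, we call $Z_{ee'}$ a *link* joining the sites $\{i,j\}$ and $\{a,b\}$. When $D$ has bounded line sums, the terms that are not links contribute $O(1)$ to $G(D)_e$.

An indexed family of links is a multigraph on the sites. Loops and parallel pairs count as cycles of lengths one and two. A subfamily $F$ is *even* if all its degrees are even. We write $Z^F$ for the product of its links, and $w^F$ for the product of their weights.

**Lemma 5.** *We have $0\le\mathbb EZ^F\le1$, and $\mathbb EZ^F=0$ unless $F$ is even. For weights $w\ge0$ and real coefficients $c$,*
$$\sum_{F\text{ even}}w^F\le\exp\Big(\sum_{\text{cycles }\gamma}w^\gamma\Big),\qquad \log\mathbb Ee^{\sum cZ}\le\tfrac12\sum c^2+\sum_{\text{cycles }\gamma}|c|^\gamma .$$
*If the total weight at every site is at most $\vartheta\le1/2$, then the cycles of length at least $\ell$ have total weight at most $n^2\vartheta^\ell$. If $\rho=0$, then $\hat A_p$ and $\hat B_p$ may be treated as separate sites.*

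**Proof of Lemma 5:** A site of odd degree contributes a factor $0$ to $\mathbb EZ^F$, and a site of even degree contributes $1$ or $\rho$. Every even family is a disjoint union of cycles, which gives the first inequality. The second follows from $e^{cZ}=\cosh c\,(1+Z\tanh c)$. The bound on long cycles follows by summing over walks. ∎

**Lemma 6.** *Let $T,D\ge0$ have line sums at most $2$, let $T$ have zero diagonal, and let $|\theta|\le L/\sqrt n$. Then $\log\mathbb Ee^{\theta\langle G(D),T\rangle}\le\theta^2\Sigma/2+o(n)$, where*
$$\Sigma=\|T\|_F^2\|D\|_F^2+\langle T,D\rangle^2+\langle T,T^T\rangle\langle D,D^T\rangle+\langle T,D^T\rangle^2 .$$
*If $\rho=0$, then the diagonal of $T$ is unrestricted and the last two terms may be dropped.*

**Proof of Lemma 6:** Apply Lemma 5 with $c_{ee'}=\theta T_eD_{e'}$. A loop requires $e'=e^T$, so loops and non-links contribute $O(n|\theta|)$. Cycles of length at least three contribute $O(n^2|\theta|^3)$. The sum $\sum c^2$ gives the first term of $\Sigma$.

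The link indexed by $(e,e')$ is parallel to at most seven others. Those indexed by $(e',e)$, $(e^T,e'^T)$ and $(e'^T,e^T)$ give the remaining three terms of $\Sigma$. The other four give sums such as $\theta^2\sum T_{ia}D_{jb}T_{ib}D_{ja}=O(n\theta^2)$. When $\rho=0$, loops and transposed links do not arise. ∎

**Proof of Theorem 1, part b:** The gradient of $f$ is $2G(D)$, so a local optimum $D$ maximizes $\langle G(D),\cdot\rangle$ over $\mathcal D$. By linear programming duality, there are *potentials* $u,v$ with
$$G(D)_{ia}\le u_i+v_a,\quad\text{with equality on the support of }D.\tag{1}$$
In particular, $f(D)=\sum u_i+\sum v_a$. Let $\mathcal R$ and $\mathcal C$ be the $r=\lceil\varepsilon n\rceil$ rows and columns of smallest potential. By part a and Lemma 4,
$$u_i+v_a\ge(1-\varepsilon)\|D\|_F\sqrt{2L}\qquad(i\notin\mathcal R,\ a\notin\mathcal C).\tag{2}$$
Also $\sum_{\mathcal R}u_i+\sum_{\mathcal C}v_a\ge r^{-1}\mathbf 1_{\mathcal R}^TG(D)\mathbf 1_{\mathcal C}\ge-9n$. Since $\varepsilon$ is arbitrary,
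$$f(D)\ge(1-o(1))\,n\|D\|_F\sqrt{2L},$$
which gives both lower bounds.

Let $\rho=0$. At most $\exp((2-x)nL+O(n))$ pairs $P,Q\in\varPi$ have $\langle P,Q\rangle=xn$. For each of them, Lemma 6 gives
$$\mathbb P\big(\langle G(P),Q\rangle\ge(2+\varepsilon)\lambda\big)\le\exp\Big(-\frac{(2+\varepsilon)^2nL}{2(1+x^2)}+o(n)\Big).$$
We have $(2-x)(1+x^2)\le2$ on $[0,1]$. A union bound, bilinearity and the Birkhoff–von Neumann theorem give $\max_{\mathcal D}f\le(2+\varepsilon)\lambda$ whp.

For the reverse inequality, let $t=2\sqrt y\,\lambda$ with $0<y<1$. Lemma 3(ii) gives $\mathbb P(f(P)\ge t)\ge e^{-(y+o(1))nL}$. Write $f(P)+f(Q)-2n$ as a sum of $n(n-1)$ links, each with coefficient $2$. These form at most $x^2n^2/2+n$ parallel pairs, so Lemma 5 gives
$$\mathbb P\big(f(P)+f(Q)\ge2t\big)\le\exp\Big(-\frac{2y\,nL}{1+x^2}+o(n)\Big).$$
The fraction of pairs with overlap $xn$ is at most $1/(xn)!$, and $2x^2/(1+x^2)\le x$. The second moment inequality therefore yields $\mathbb P(\max_\varPi f\ge t)\ge e^{-o(nL)}$.

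The function $\max_\varPi f$ is convex and $O(n)$-Lipschitz in each of $\hat A$ and $\hat B$ separately. By two applications of Lemma 3(i), it deviates from its mean by $\varepsilon\lambda$ with probability $e^{-\Omega(nL)}$. Hence $\max_\varPi f\ge(2-o(1))\lambda$ whp.

Finally, let $\rho>0$. For $P,Q\in\varPi$, the mean of $\langle G(P),Q\rangle$ is $\rho\operatorname{tr}P\operatorname{tr}Q+O(n)$, and changing one site changes it by at most $8$. The bounded differences inequality, a union bound and bilinearity show that whp
$$|\langle G(D),D'\rangle-\rho\operatorname{tr}D\operatorname{tr}D'|\le7\lambda\qquad\text{for all }D,D'\in\mathcal D.$$
At a local optimum, $\langle G(D),I\rangle\le f(D)$, so $t=\operatorname{tr}D$ satisfies $\rho t(n-t)\le14\lambda$. If $t\le n/2$, then $t=O(\sqrt{nL})$ and $f(D)\le8\lambda$. Otherwise $n-t=o(n)$, and entrywise $G(D)=G(I)+o(n)=\rho nI+o(n)$ whp. Then $I$ is the only maximizer of $\langle G(D),\cdot\rangle$, so $D=I$. ∎

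## 4 Proof of Theorem 1, part c

The lower bounds follow from part d, whose proof does not use this section. For the upper bounds, we compare the number of possible supports with the probability that $G(D)$ is as large on the support as (2) requires.

Let $D$ be a strict local optimum, or a local optimum in $\varPi$, and let $S$ be its support. Then $S$ determines $D$, because $f$ is strictly concave on the corresponding face.

In the support of a doubly stochastic matrix, a line of degree one belongs to an isolated edge. Hence $\sum(\deg-2)_+$, summed over lines, is at most twice the cycle rank, which is $o(n)$ by part a. Obtain $T$ from $S$ by deleting the diagonal entries, the lines $\mathcal R,\mathcal C$ of (2), and the lines of degree at least three. At most $5\varepsilon n$ off-diagonal entries are deleted.

For every face of dimension $O(n^{0.99}L)$, fix in advance an $n^{-2}$-net in Frobenius norm, of size $e^{o(n)}$. Let $D'$ be the net point of the face of $S$ that is nearest to $D$. Put
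$$q=\|D'\|_F^2/n,\qquad t=|T|/n,\qquad x=\langle T,T^T\rangle/n.$$
By (1) and (2),
$$\langle G(D'),T\rangle\ge(1-\varepsilon)\,tn\sqrt{2qnL}-O(1).\tag{3}$$

Now fix a triple $(S,T,D')$ of this form with $q\ge1/3$. We have $\langle T,D'\rangle\le n$. Since $|T^T\cap S|\le(x+5\varepsilon)n$, Cauchy–Schwarz gives $\langle T,D'^T\rangle^2\le(x+5\varepsilon)qn^2$. Thus, in Lemma 6,
$$\Sigma\le qn^2(t+1/q+2x+5\varepsilon).$$
Taking $\theta=\sqrt{L/(2qn)}$, we find that (3) has probability at most
$$\exp\Big(\Big[-(1-\varepsilon)t+\frac{t+1/q+2x+5\varepsilon}{4}+o(1)\Big]nL\Big).$$

The set $T$ occupies $(t-x/2)n$ unordered pairs. So, for given $t$ and $x$, there are at most $\exp((t-x/2+10\varepsilon)nL+O(n))$ triples. By Markov's inequality, whp the number of local optima under consideration with $t\le t_0\leq2$ and $q\ge q_0$ is at most
$$\exp\Big(\Big[\frac{t_0+1/q_0}{4}+14\varepsilon\Big]nL\Big).$$

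For permutations, $t_0=q_0=1$, and the exponent tends to $1/2$ as $\varepsilon\to0$. In general, $t_0=2$ and $q_0=\frac12-o(1)$, and the exponent tends to $1$. For any fixed $q_0>1/2$, the limiting exponent is less than $1$. By part d, all but a vanishing fraction of the strict local optima therefore have $\|D\|_F^2=(\frac12+o(1))n$. Since $|S|\le(2+o(1))n$, they satisfy
$$\|D-\tfrac12S\|_F^2=\|D\|_F^2-n+|S|/4=o(n).\qquad∎$$

## 5 Proof of Theorem 1, part d

For each candidate support, we construct a density under which that support carries a strict local optimum whp. We then show that the average of these densities tends to $1$ in probability. Each density is bounded, so many of them must be nonzero.

Tilting the graphs so that the gradient is large on the support is not enough. Some gradient entries off the support remain too large, and along a long cycle the potentials in (1) drift like a random walk. We reserve a small set $W$ of vertices, and use the sites between $W$ and its complement to correct both defects.

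Let $s=1$ for permutations and $s=2$ for points on edges. Let $K\geq4$ be an absolute constant, chosen after Lemma 11. Fix $0<\varepsilon\le1/200$, and put $\delta=\varepsilon^2/(100K^2)$. Implied constants may depend on $\varepsilon$ unless they are called absolute. Fix a partition $[n]=V\cup W$ with $m=|W|=\lfloor\delta n\rfloor$ and $N=|V|$. Set
$$\tau=\sqrt{2nL/s}.$$

### 5.1 Patterns

A *pattern* $\omega$ consists of two orderings $(i_h)$ and $(a_h)$ of $V$, and a permutation $\pi$ of $W$ with a single cycle. If $s=1$, let $S$ consist of the entries $(i_h,a_h)$. If $s=2$, let $S$ be the Hamilton cycle
$$(i_1,a_1),(i_2,a_1),(i_2,a_2),\dots,(i_N,a_N),(i_1,a_N).$$
List $S$ in this order as $e_1,\dots,e_{sN}$, and put $\sigma_{e_h}=(-1)^h$. The *alternating sums* of an array $(x_e)$ are the partial sums $\sum_{h\le j}\sigma_{e_h}x_{e_h}$. Let $Y$ equal $\sigma$ on $S$ and zero elsewhere, and put
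$$S_W=\{(r,\pi r):r\in W\},\qquad D_\omega=\tfrac1sS+S_W\in\mathcal D.$$

The *base graph* of $\omega$ is the multigraph on $[n]$ with an edge $\{i,a\}$ for each $(i,a)\in S\cup S_W$. Let $\nu(\omega)$ count its vertices on cycles of length at most four. Call $\omega$ *regular* if $\nu(\omega)\le L$.

Objects belonging to a second pattern $\omega'$ carry primes. Let $\nu$ be the same count for the superposition of the two base graphs. Write $e\parallel e'$ if $e'\in\{e,e^T\}$. Let $k$ and $k_W$ count the pairs $e\parallel e'$ in $S\times S'$ and in $S_W\times S_W'$, respectively. Note that $k,k_W=O(\nu)$.

**Lemma 7.** *Let $\omega,\omega'$ be independent and uniform. Then $\omega$ is regular whp, and for all $j\ge1$,*
$$\mathbb P(k\ge j,\ \omega\text{ regular})\le e^{O(L^2)}\frac{C^j}{j!},\qquad \mathbb P(k_W\ge j)\le\frac{C^j}{j!},\qquad \mathbb P(\nu\ge j)\le\frac{C^j}{\lfloor cj\rfloor!}.$$

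**Proof of Lemma 7:** Any set $F$ of entries lies in $S\cup S_W$ with probability at most $(C/n)^{|F|}$. Indeed, a proper subset of the Hamilton cycle consists of $b\le|F|$ paths. These have at most $(2N)^b$ placements, each of probability at most $(e/N)^{|F|+b}$. The whole cycle is handled by dropping one entry. The perfect matching and the cycle $\pi$ are handled in the same way.

It follows that $S'$ contains $j$ entries of $S\cup S^T$ with probability at most $C^j/j!$, and likewise on $W$. For regular $\omega$, the number $k$ exceeds $|S'\cap(S\cup S^T)|$ by at most $2L$. This gives the first two bounds.

The expected number of sets of $j$ vertex-disjoint cycles of length at most four is at most $C^j/j!$. Since degrees are bounded, this gives the last bound and regularity. ∎

### 5.2 The sites inside $V$

From now on, patterns are regular. Let $\Gamma$ be the family of links $Z_{ee'}$ indexed by unordered pairs in $S$. Its maximum degree is at most $8$. Define
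$$\beta=\frac{(1+3\varepsilon)\tau}{N},\qquad J_{ee'}=\beta-n^{-3/4}\sigma_e\sigma_{e'}>0,\qquad \varphi=\frac1\Xi\prod_\Gamma(1+JZ),$$
where $\Xi$ makes $\mathbb E\varphi=1$. By Lemma 5, $\Xi\ge1$. The second term of $J$ will make $f$ concave in the direction $Y$.

**Lemma 8.** *We have $\log\mathbb E\varphi\varphi'\le(1+o(1))\beta^2k^2/2+O((1+\nu)n^{-0.4})$. Moreover, for any weights bounded by $n^{-1/2}\,\mathrm{polylog}$, the cycles of $\Gamma$ of length at most three have total weight $o(1)$.*

**Proof of Lemma 8:** Call a cycle $\gamma$ of $\Gamma\sqcup\Gamma'$ *trivial* if it lies in one of the two families and $Z^\gamma\equiv1$. All terms in the expansion of $\Xi$ are nonnegative, so the disjoint unions of trivial cycles of $\Gamma$ have total weight at most $\Xi$, and likewise for $\Gamma'$. Decomposing even families into cycles gives
$$\log\mathbb E\varphi\varphi'\le\sum_{\gamma\text{ nontrivial}}J^\gamma .$$

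View a site as the positions of two tokens. Traversing $Z_{ee'}$ moves the tokens along the base edges $e$ and $e'$, both from row index to column index or both in reverse. Around a cycle, either each token traces a closed walk or the tokens are exchanged. We count the cycles by length.

*Length one.* Both base edges are loops, or they form a double edge within one pattern. There are $O(L^2)$ such cycles.

*Length two.* Exchanged tokens trace a closed walk $i,a,j,b,i$ with $i\ne j$ and $a\ne b$. This walk never backtracks, so it contains a cycle, and there are $O(\nu)$ possibilities. Without exchange, links from different patterns give at most $k^2/2$ cycles. Two links from the same pattern must be $Z_{ee'}$ and $Z_{e^Te'^T}$, which gives $O(L^2)$ cycles.

*Length three.* Exchanged tokens start within bounded distance of each other, which gives $O(n)$ cycles. Otherwise both closed walks contain cycles, which gives $O(\nu^2)$.

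*Length four.* There are $O(n+n\nu)$ cycles in which the tokens are exchanged or one walk contains a cycle. In the remaining case, both walks lie on trees. Since the four links are distinct, the two edge sequences must have the forms $(x,x,y,y)$ and $(x',y',y',x')$. All four edges then belong to one pattern, and the direction of travel alternates. So $x,y$ share a row and $x',y'$ share a column, or vice versa. It follows that $Z_{xx'}Z_{xy'}Z_{yy'}Z_{yx'}\equiv1$, and the cycle is trivial.

Longer cycles have total weight $O(n^2\beta^5)$. Summing, with $\nu\le n$, proves the first claim. The same counts for a single pattern prove the second. ∎

For $e\in V\times V$, write $G(D_\omega)_e=g_e+X_e$, where
$$g_e=\frac1s\sum_{e'\in S}Z_{ee'},\qquad X_e=\sum_{r\in W}Z_{e,r},\qquad Z_{e,r}:=Z_{e,(r,\pi r)}.$$
Let $\mathcal E=\{e\in(V\times V)\setminus S:g_e>(1+\varepsilon)\tau\}$. Let $\mathcal A$ be the following event, which depends only on the sites inside $V$:

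- (A1) $|g_e|\le L^2\sqrt n$ for all $e\in V\times V$.
- (A2) $|\mathcal E|\le n^{1-\varepsilon}$, and $\mathcal E$ has at most $L^3$ entries in each line.
- (A3) $\sum_{e\in S}(g_e-(1+3\varepsilon)\tau)^2\le3n^2\sqrt L$.
- (A4) $\log\varphi\le(\frac12+4\varepsilon)snL$.
- (A5) If $s=2$, then $f(Y)\le-n^{5/4}$, and the alternating sums of $G(Y)$ are at most $5n^{5/4}$ in absolute value.

**Lemma 9.** *Uniformly over regular patterns, $\mathbb E[\varphi\mathbf 1_{\mathcal A}]=1-o(1)$.*

**Proof of Lemma 9:** Let $T\subseteq(V\times V)\setminus S$ have at most $2n^{1-\varepsilon}$ entries, with at most $2L^3$ in each line. Add to $\Gamma$ the links $Z_{ee'}$ with $e\in T$ and $e'\in S$, and put $J=0$ on them. We claim that if $|c|\le L^2/\sqrt n$ and $\sum_\Gamma c^4=O(L^2)$, then
$$\log\mathbb E\big[\varphi\,e^{\sum c(Z-J)}\big]\le\tfrac12\sum c^2+O(L^2)+o(|T|).\tag{4}$$

We can write $(1+JZ)e^{c(Z-J)}=\mu(1+\tilde JZ)$, where $\mu\le e^{c^2/2}$ by Hoeffding's lemma, and $|\tilde J|\le J+|c|$. By Lemma 5, it remains to sum these weights over cycles.

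Within $\Gamma$, lengths up to three contribute $o(1)$ by Lemma 8. Longer cycles contribute $O(\sum_\Gamma(J+|c|)^4)=O(L^2)$, by the AM–GM inequality and the degree bound. Cycles of length at least three through an added link contribute $|T|n^{-1/2}\,\mathrm{polylog}$.

For a given $e\in T$, only $O(L)$ of the links $Z_{ee'}$ are loops. Such a link is parallel to another only if $e'^T\in S\cup T$, or if the tokens are exchanged. In the latter case, $e'$ is within distance two of $e$ in the base graph of $S\cup T$. This leaves $|T|+\mathrm{polylog}$ choices of $e'$. These loops and parallel pairs have total weight $o(|T|)$, which proves (4).

We now apply Chernoff's bound under the density $\varphi$. For $e\in S$, the centering of $g_e$ in (4) is $(1+3\varepsilon)\tau+O(1)$.

For (A1), take $c=\pm L^{3/2}/\sqrt n$ on the links of one entry.

For (A2), take $c=(1+\varepsilon)\tau/n$ on the added links. This bounds the probability of $T\subseteq\mathcal E$ by $\exp(-(1+2\varepsilon)L|T|+O(L^2))$. Sum first over sets of $\lceil L^3\rceil$ entries in one line. Then sum over the admissible sets of size $\lceil n^{1-\varepsilon}\rceil$, of which there are at most $(en^{1+\varepsilon})^{|T|}$.

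For (A3), let $y\in\{0,\pm1\}^S$ have $b=\lceil n/L^5\rceil$ nonzero coordinates, and take $c_{ee'}=(y_e+y_{e'})/\sqrt n$. Then $\sum c^2=O(b)$, and there are $e^{O(b\log L)}$ such vectors. So whp fewer than $b$ entries of $S$ deviate from their centering by more than $L^{1/4}\sqrt n$. Together with (A1), this gives (A3).

For (A4), the choice $c=J/L^2$ shows that $\sum J(Z-J)\le n$ whp. Hence
$$\log\varphi\le\sum(JZ-J^2/2+J^3)\le(1+o(1))(1+3\varepsilon)^2snL/2.$$

For (A5), coefficients of order $1/n$ show that whp, for every $j$, the $j$th alternating sum of $G(Y)$ is $-n^{-3/4}jsN+O(nL^3)$. The last of these sums is $f(Y)$. ∎

### 5.3 The sites between $V$ and $W$

Condition on the sites inside $V$, assume $\mathcal A$, and write $\mathbb E_V$ for the conditional expectation. Put
$$\tau^*=(1+3\varepsilon)\tau+K\delta\sqrt{nL}.$$
We choose an integer target $t_e$ for each $X_e$. On $S$, choose the targets successively so that the alternating sums of $g_e+t_e-\tau^*$ lie in $[-1,1]$. On $\mathcal E$, put $t_e=-\lceil g_e\rceil$. Elsewhere, put $t_e=0$. By (A1), $|t_e|\le2L^2\sqrt n$.

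Let $\Gamma_W$ be the family of links $Z_{e,r}$ with $e\in S\cup\mathcal E$ and $r\in W$. Its maximum degree is $O(L^3)$. Let $W_e\subseteq W$ be independent uniform subsets of size $|t_e|$, and define
$$\psi_0=\mathbb E_{(W_e)}\prod_e\prod_{r\in W_e}\big(1+\operatorname{sgn}(t_e)Z_{e,r}\big).$$
This factor centers $X_e$ at $t_e$.

To control the drift, let $\mathcal I$ be the set of dyadic intervals contained in the list $e_1,\dots,e_{sN}$, including singletons. There are at most $4n$ of them. Each entry lies in at most $2L$ of them, and each initial segment is a disjoint union of at most $2L$. With $M=\lceil L^7\rceil$, put
$$X_I=\sum_{e\in I}\sigma_e(X_e-t_e),\qquad H=\prod_{I\in\mathcal I}\cos^{2M}\Big(\frac{X_I}{L\sqrt n}\Big),\qquad \psi=\frac{\psi_0H}{\Theta}.$$
Here $\Theta$ is the mean of $\psi_0H$ when the links are replaced by independent fair signs. Expanding in those signs gives $\psi=\sum_{F\subseteq\Gamma_W}\hat\psi(F)Z^F$, with $\hat\psi(\emptyset)=1$.

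The coefficients can be bounded explicitly. Let the $\xi_I$ be independent, each a sum of $2M$ fair signs divided by $L\sqrt n$. Put $z_e=\sigma_e\sum_{I\ni e}\xi_I$ on $S$, and $z_e=0$ elsewhere. Then $|z_e|\le5L^7/\sqrt n$ and
$$H=\mathbb E_z\exp\Big(\mathrm i\sum_ez_e(X_e-t_e)\Big).$$
Averaging over the independent signs gives
$$\Theta=\mathbb E_z\prod_e(\cos z_e)^{m-|t_e|}\ge\mathbb P(\xi\equiv0)\ge(2M+1)^{-4n}=e^{-O(n\log L)}.\tag{5}$$
The integrand is positive. Let $\tilde{\mathbb E}$ denote expectation over $z$ reweighted by it.

Inserting a factor $Z_{e,r}$ into this average multiplies the integrand by $\pm1$ if $r\in W_e$, and by $\mathrm i\tan z_e$ otherwise. Any $j$ given points lie in $W_e$ with probability at most $(|t_e|/m)^j$. Hence
$$|\hat\psi(F)|\le\tilde{\mathbb E}\prod_{(e,r)\in F}\kappa_e,\qquad \kappa_e:=\frac{|t_e|}m+|\tan z_e|\le\kappa:=\frac{L^8}{\sqrt n}.\tag{6}$$

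**Lemma 10.** *Give the links weights bounded by $n^{-1/2}\,\mathrm{polylog}$. On $\mathcal A$, the cycles of $\Gamma_W$ have total weight $o(1)$. On $\mathcal A\cap\mathcal A'$, the cycles of $\Gamma_W\sqcup\Gamma_W'$, weighted by $\kappa_e$ and $\kappa'_{e'}$, have total weight at most*
$$k_W\sum_{e\parallel e'}\kappa_e\kappa'_{e'}+O(\nu n^{-0.4})+o(1),$$
*where $e\in S\cup\mathcal E$ and $e'\in S'\cup\mathcal E'$.*

**Proof of Lemma 10:** One token stays in $V$ and the other in $W$. Since $\pi$ has no short cycles, there are no loops, and there are no parallel links within one pattern. Parallel links from different patterns give the first term.

In a cycle of length three, the token in $W$ visits a vertex counted by $\nu$. There are at most $\nu n\,\mathrm{polylog}$ such cycles.

In a cycle of length four, the token in $V$ cannot backtrack along an edge that is not a loop, since that would repeat a link. Its walk therefore contains a cycle. So it visits a vertex counted by $\nu$ or an endpoint of an entry of $\mathcal E\cup\mathcal E'$. There are at most $(\nu+n^{1-\varepsilon})n\,\mathrm{polylog}$ such cycles.

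Longer cycles have total weight $o(1)$ by Lemma 5. For a single pattern, use $\nu(\omega)\le L$. ∎

Let $\mathcal B$ be the following event:

- (B1) $|X_e-t_e|\le\varepsilon\tau$ for all $e\in V\times V$.
- (B2) $|X_I|\le\sqrt n/L$ for all $I\in\mathcal I$.
- (B3) $\big|G(D_\omega)_e-K(1-\delta)\sqrt{nL}\,\mathbf 1_{e\in S_W}\big|\le C_0\sqrt{nL}$ for all $e\notin V\times V$.

**Lemma 11.** *There is an absolute constant $C_0$, independent of $K$, such that $\mathbb E_V[\psi\mathbf 1_{\mathcal B}]=1+o(1)$ uniformly on $\mathcal A$.*

**Proof of Lemma 11:** By (6) and Lemmas 5 and 10, $\mathbb E_V\psi=1+o(1)$. More generally, a function whose coefficients are bounded by $b\,(C\kappa)^{|F|}$ has conditional mean at most $2b$. Below, $\theta=O(\sqrt{L/n})$.

For (B1), add the links of $e$ to $\Gamma_W$ if they are absent; Lemma 10 is unaffected. Multiplying $\psi$ by $e^{\theta(X_e-t_e)}$ replaces $z_e$ by $z_e-\mathrm i\theta$. We have $|\cos(z_e-\mathrm i\theta)|\le e^{\theta^2}\cos z_e$ and $|\tan(z_e-\mathrm i\theta)|=O(\kappa)$. Therefore
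$$\mathbb E_V\big[\psi e^{\theta(X_e-t_e)}\big]\le2e^{m\theta^2}.$$
So (B1) fails at $e$ with $\psi$-measure at most $4e^{-\varepsilon^2\tau^2/(4m)}\le4n^{-3}$.

Suppose that (B1) holds and (B2) fails, and let $I$ be a minimal failing interval. Then $\sqrt n/L<|X_I|\le L\sqrt n$, so the factor of $H$ indexed by $I$ is at most $e^{-L^3}$. Deleting this factor sets $\xi_I=0$. By the positivity in (5), this multiplies $\Theta$ by at most $2M+1$, and (6) still holds for the renormalized function. The total $\psi$-measure of these events is thus at most $8n(2M+1)e^{-L^3}=o(1)$.

For (B3), first consider $\frac1s\sum_{e\in S}Z_{e,r}$, which is the contribution of $S$ to $G(D_\omega)_{(r,\pi r)}$. Multiply $\psi$ by $\exp(\theta\sum_{e\in S}Z_{e,r})$, and repeat the computation leading to (6). For each $e\in S$ not involved in $F$, the integrand acquires the factor
$$\frac{|t_e|}{m}e^{\theta\operatorname{sgn}t_e}+\Big(1-\frac{|t_e|}m\Big)(\cosh\theta+\mathrm i\sinh\theta\tan z_e),$$
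whose modulus is at most $\exp(\theta t_e/m+\theta^2)$. If $F$ contains $j\ge1$ links of $e$, the same bound holds with an extra factor $(C\kappa)^j$. Hence
$$\mathbb E_V\Big[\psi\exp\Big(\theta\sum_{e\in S}(Z_{e,r}-t_e/m)\Big)\Big]\le2e^{2n\theta^2}.$$
By (A3), $\frac1s\sum_{e\in S}t_e/m=(K(1-\delta)+o(1))\sqrt{nL}$.

Next fix $e\notin V\times V$. Let $U$ be $G(D_\omega)_e$, with the contribution just treated removed if $e\in S_W$. Up to $O(1)$, it is a sum of at most $2n$ links with coefficients in $[0,1]$. A link with one end inside $V$ is now a single random sign, which we regard as joined to one auxiliary site. Lemma 5's bound by even families still applies.

Add these links to $\Gamma_W$, with weights at most $|\theta|$. Each ordinary site meets an absolutely bounded number of them, so parallel pairs among them contribute at most an absolute constant times $n\theta^2$. As in the proof of (4), only $O(L)$ of them are loops, and only $O(n^{1-\varepsilon})$ are parallel to a link of $\Gamma_W$. Longer cycles through them have total weight $n^{-1/2}\,\mathrm{polylog}$; cycles through the auxiliary site are counted starting from that site. Thus $\mathbb E_V[\psi e^{\theta U}]\le2e^{C_1n\theta^2}$ with $C_1$ absolute.

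Chernoff's bound and a union bound now give (B3). ∎

We now fix $K=4C_0+4$.

**Lemma 12.** *On $\mathcal A\cap\mathcal B$, for large $n$, there is a strict local optimum $D$ with support $S\cup S_W$ and $f(D)\le(1+5\varepsilon)\sqrt{2/s}\,\lambda$.*

**Proof of Lemma 12:** By (B2) and the choice of targets, the alternating sums of $G(D_\omega)_e-\tau^*$ are $O(\sqrt n)$. If $s=1$, take $D=D_\omega$. If $s=2$, take
$$D=D_\omega+xY,\qquad x=-\langle G(D_\omega),Y\rangle/f(Y)=O(n^{-3/4}).$$
This changes each entry of $G$ by $O(n^{1/4})$. By (A5), the alternating sums remain $O(\sqrt n)$, and the last one becomes zero.

In either case, we can solve $u_i+v_a=G(D)_{ia}$ successively along $S$, with all potentials equal to $\tau^*/2+O(\sqrt n)$. On $W$, put $u_r=v_{\pi r}=G(D)_{r,\pi r}/2$.

By (B1) and the choice of targets on $\mathcal E$, the entries of $G(D)$ in $(V\times V)\setminus S$ are at most $(1+2\varepsilon+o(1))\tau$. This is less than $u_i+v_a$. By (B3), the other entries off the support are at most $(C_0+1)\sqrt{nL}$. This is less than every potential on $W$, and all potentials are positive.

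Thus (1) holds, strictly off the support. The face containing $D$ is a point, or a segment on which $f$ is strictly concave by (A5). These are the second-order sufficient conditions for a strict local maximum. Summing the potentials gives the bound on $f(D)$. ∎

### 5.4 The second moment

Put $\Psi_\omega=\varphi\psi\mathbf 1_{\mathcal A\cap\mathcal B}$ for regular $\omega$, and $\Psi_\omega=0$ otherwise. Let $\Psi$ be the average of $\Psi_\omega$ over all patterns. By Lemmas 7, 9 and 11, $\mathbb E\Psi=1+o(1)$.

**Lemma 13.** $\mathbb E\Psi^2\le1+o(1)$.

**Proof of Lemma 13:** For a pair of regular patterns,
$$\mathbb E\Psi_\omega\Psi_{\omega'}\le\mathbb E[\varphi\varphi'\mathbf 1_{\mathcal A\cap\mathcal A'}]\cdot\max_{\mathcal A\cap\mathcal A'}\mathbb E_V[\psi\psi'].\tag{7}$$
By (6) and Lemmas 5 and 10,
$$\mathbb E_V[\psi\psi']\le e^{O(\nu n^{-0.4})+o(1)}\;\tilde{\mathbb E}\tilde{\mathbb E}'\exp\Big(k_W\sum_{e\parallel e'}\kappa_e\kappa'_{e'}\Big).\tag{8}$$
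The sum has at most $k+4n^{1-\varepsilon}$ terms. If $\nu\le n^{\varepsilon/2}$, then Lemma 8 and (8) show that (7) is at most $1+o(1)$. It remains to show that the other pairs contribute $o(1)$.

Consider the logarithm of the first factor in (7), apart from the error term in Lemma 8. If $k\le n^{0.9}$, it is at most $k$. If $n^{0.9}<k\le0.7sn$, it is at most $0.75kL$ by Lemma 8. If $k>0.7sn$, it is at most $0.75kL$ by (A4). In every case it is at most $\frac56k\log k+k$.

For the second factor, (A1)–(A3) give
$$\kappa_e\le K\delta\sqrt{nL}/m+y_e+2|z_e|,\qquad\text{where}\quad\sum_ey_e^2=O(\sqrt L).$$
Each $e$ is parallel to at most two entries $e'$. Hence the exponent in (8) is at most
$$4K^2kk_WL/n+O(k_W\sqrt L)+12k_W(\|z\|^2+\|z'\|^2).$$
The first term is $o(k_W)$ if $k\le n^{0.9}$. Otherwise it is at most $4K^2\delta kL\le\frac1{15}k\log k$.

The integrand in (5) is at most $e^{-m\|z\|^2/4}$, so $\tilde{\mathbb E}e^{m\|z\|^2/4}\le1/\Theta$. If $k_W\le m/48$, Jensen's inequality gives
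$$\tilde{\mathbb E}e^{12k_W\|z\|^2}\le\Theta^{-48k_W/m}=e^{O(k_W\log L)}.$$
If $k_W>m/48$, use instead $\psi\le\psi_0/\Theta$, and note that $\psi_0$ satisfies (6) with $z=0$. This again costs $e^{O(k_W\log L)}$.

Altogether,
$$\mathbb E\Psi_\omega\Psi_{\omega'}\le 2\,e^{0.9k\log k+k}\cdot e^{Ck_W\sqrt L}\cdot e^{C\nu n^{-0.4}}.$$
Average this over regular pairs with $\nu>n^{\varepsilon/2}$. Apply Hölder's inequality with exponents $20/19$, $40$ and $40$, attaching the condition on $\nu$ to the last factor. By Lemma 7, the three resulting moments are at most $e^{O(L^2)}$, $\exp(n^{o(1)})$ and $\exp(-n^{\varepsilon/2})$, respectively. These pairs therefore contribute $o(1)$. ∎

**Proof of Theorem 1, part d:** By Lemma 13 and Chebyshev's inequality, $\Psi\ge1/2$ whp.

We next bound $\Psi_\omega$. Exactly $m_e=(m+\operatorname{sgn}(t_e)X_e)/2$ of the links of $e$ have the sign of $t_e$ when $t_e\neq0$. Hence
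$$\psi_0=\prod_{e:\,t_e\neq0}2^{|t_e|}\binom{m_e}{|t_e|}\Big/\binom m{|t_e|}\le\exp\Big(\sum_e\frac{t_eX_e}{m}\Big).$$
On $\mathcal A\cap\mathcal B$, the last exponent is at most $(2K^2\delta+o(1))nL$. With (A4) and (5), this gives
$$\Psi_\omega\le\exp\big((s/2+9\varepsilon)nL\big).$$
So whp at least a fraction $\frac12\exp(-(s/2+9\varepsilon)nL)$ of the patterns have $\Psi_\omega>0$.

For a uniform pattern, $S$ is uniform over at least $(N!)^s/(2n)$ sets. By Lemma 12, there are therefore at least $\exp((s/2-10\varepsilon)nL)$ strict local optima with distinct supports and with $f(D)\le(1+5\varepsilon)\sqrt{2/s}\,\lambda$. They are permutations when $s=1$. When $s=2$, their supports have cycle rank one, so they lie on edges of $\mathcal D$. Part b supplies the matching lower bound on $f(D)$. Letting $\varepsilon\to0$ sufficiently slowly completes the proof. ∎

## 6 Conclusions

For Bernoulli(1/2) graphs, the indefinite relaxation has about as many local optima as the original problem has feasible points, and a typical one splits almost every vertex evenly between two partners. Second-order conditions prevent, on average, any finer splitting. First-order conditions then convert this into a sharp guarantee on the objective value.

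Theorem 1 counts local optima without regard to their basins of attraction, so it does not say which of them FAQ reaches. The assumption $\rho<1$ enters only through Lemma 2, whereas the sign symmetry at edge probability $1/2$ is used throughout. It remains open how the exponents $1$ and $1/2$ change for sparse graphs and for structured $\Lambda$.
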